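# Saturation and Inconsistency of Mean-Reverting Extended Kalman Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Schneider and Stuart solve inverse problems by filtering an artificial dynamical system that reverts to a prior mean at rate $1-\alpha$. For linear problems and $\alpha<1$, they prove exponential convergence to a Tikhonov-like solution. We ask how accurate such a limit can be as the noise level $\delta$ tends to zero. We study the extended Kalman version of the method in Hilbert space, with artificial covariances that are multiples of the identity.

We prove two negative results. First, let the forward map be a $C^2$ change of variables followed by a compact injective operator, with prior mean close to the truth. Under a generic condition on the second derivative, no a priori choice of hyperparameters with $\alpha<1$ gives steady states with worst-case error $o(\delta^{4/7})$. Under a source condition this exponent is attained, and choosing the hyperparameters from the data does not improve it. The corresponding exponent for Tikhonov regularization is $2/3$. Second, we construct $C^1$ forward maps that satisfy the tangential cone condition with arbitrarily small constant and for which, even with exact data, every steady state for every $\alpha<1$ stays a fixed distance from the truth.

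In contrast, for a small cone constant and suitably scaled covariances, we prove that $\alpha=1$ with the discrepancy principle is a convergent regularization method. It stops after $o(1/\delta)$ steps.

## 1. Introduction

### 1.1. Overview

Let $X$ and $Y$ be real Hilbert spaces. We wish to recover $\theta^\dagger\in X$ from
$$y=\mathcal G(\theta^\dagger)+\xi,\qquad \|\xi\|\le\delta. \tag{1}$$
The proposal of [1] is to present the same datum $y$ repeatedly to a Kalman-type filter for the system
$$\theta_{n+1}=\alpha\theta_n+(1-\alpha)r_0+\omega_{n+1},\qquad y_{n+1}=\mathcal G(\theta_{n+1})+\nu_{n+1}. \tag{2}$$
Here $r_0$ is a prior mean, and the noises are Gaussian with covariances $\Sigma_\omega$ and $\Sigma_\nu$. For linear $\mathcal G$ and $\alpha<1$, Theorem 1 of [1] shows that the filter mean converges exponentially to the minimizer of a regularized least squares functional. On this basis $\alpha<1$ is recommended against overfitting, including for nonlinear problems, and $\alpha=1$ is reserved mainly for over-determined ones.

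A regularization method should recover $\theta^\dagger$ as $\delta\to0$ when its parameters are well chosen. We show that the limit of this iteration does so more slowly than Tikhonov regularization, and may not do so at all.

There are two causes. Write $\varepsilon=1-\alpha$, and let $q$ be the ratio of the evolution variance to the observation variance.

* **A square root.** When $q$ is bounded, the steady state damps the prior error only by the square root of the Tikhonov factor. The remaining data misfit is large enough that a small nonlinearity can convert it into a parameter error that does not vanish.
* **The point of linearization.** In a linear problem the first defect is cured by taking $q$ large. However, the filter linearizes $\mathcal G$ at the predicted mean, which is displaced from the estimate by order $\varepsilon$ whatever the value of $q$.

For smooth problems and large $q$, the resulting errors have sizes $\varepsilon/q$ (bias), $\varepsilon^2$ (linearization) and $\delta\sqrt q/\varepsilon$ (noise). These balance at $\delta^{4/7}$. Much of the proof consists of showing that they cannot cancel.

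### 1.2. Our Contributions

All results concern extended Kalman inversion (ExKI) with scalar $\Sigma_\omega$ and $\Sigma_\nu$.

* For a compact injective operator composed with a $C^2$ change of variables, and $r_0$ near $\theta^\dagger$, we prove saturation of the steady states. The rate is $\delta^{1/2}$ if $q$ is bounded. It is $\delta^{4/7}$ if $q$ is free and the nonlinearity is nondegenerate. Both rates are attained under a source condition (Theorem 1).
* We give a quadratic problem on which Tikhonov regularization has rate $\delta^{2/3}$, while no a priori choice of $\alpha<1$ and $q$ beats $\delta^{1/2}/\log(1/\delta)$ (Proposition 1).
* We give an arbitrarily weakly nonlinear $C^1$ problem for which the steady states are bounded away from the truth, uniformly over $\alpha<1$ and $q>0$ (Theorem 2).
* Under the tangential cone condition with constant at most $1/20$, and a normalization of $q$ and of the initial covariance, we prove that $\alpha=1$ with early stopping is a regularization method (Theorem 3). For linear problems it is order optimal under every Hölder source condition (Proposition 2).

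Section 2 computes the steady states, Section 3 contains the lower bounds, and Section 4 treats $\alpha=1$. Proofs are collected in Appendix A.

### 1.3. Literature Review

Iterated Kalman methods for inversion were developed in [2] for static dynamics, meaning $\alpha=1$ and $\Sigma_\omega=0$. Their regularization theory for linear problems is studied in [3, 4, 5]. A nonlinear scheme modelled on Hanke's Levenberg–Marquardt method [6] is proposed and tested in [7].

Work on inflated dynamics has mainly addressed convergence in $n$ for fixed data. Nonlinear optimization results are given in [8, 9]. Descendants of [1] with multiplicative inflation are analyzed in [10, 11, 12], and [10] describes the ExKI steady states of that variant for bijective maps in finite dimensions. We know of no earlier small-noise analysis of (2) for ill-posed problems.

Our benchmark is Tikhonov regularization [13]. Suppose that $\mathcal G$ is weakly closed, $\mathcal G'$ is Lipschitz, and $\theta^\dagger-r_0=\mathcal G'(\theta^\dagger)^*\mathcal G'(\theta^\dagger)w$ with $w$ small. Then an a priori parameter choice gives error $O(\delta^{2/3})$ [14].

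Several of our tools are classical:

* Placing the noise on one singular vector to prove saturation is the method of Groetsch [15].
* The identity in (4) below is the return difference equality of Kalman filtering [16] at frequency zero.
* The Lyapunov function in Theorem 3 is a time-weighted form of the usual one for the extended Kalman filter [17].
* The cone condition and the outline of the proof of Theorem 3 (monotonicity, a Cauchy argument, stability) come from Hanke, Neubauer and Scherzer [18].
* Proposition 2 follows the standard analysis of semi-iterative methods [19].

## 2. Extended Kalman Inversion and Its Steady States

Multiplying all covariances by one constant does not change the means. We therefore take $\Sigma_\nu=I$ and $\Sigma_\omega=qI$. For $\mathcal G$ of class $C^1$, ExKI is the iteration
$$\begin{aligned}
\widehat m_{n+1}&=\alpha m_n+(1-\alpha)r_0, &\widehat C_{n+1}&=\alpha^2C_n+qI,\\
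m_{n+1}&=\widehat m_{n+1}+C_{n+1}J_{n+1}^*\big(y-\mathcal G(\widehat m_{n+1})\big),\quad &C_{n+1}&=(\widehat C_{n+1}^{-1}+J_{n+1}^*J_{n+1})^{-1},
\end{aligned}\tag{3}$$
where $J_{n+1}=\mathcal G'(\widehat m_{n+1})$. We call $m$ a *steady state* if $(m,C)$ is a fixed point of (3) for some bounded $C\succeq0$.

Let $\alpha\in[0,1)$, and put
$$\varepsilon=1-\alpha,\qquad \ell=\varepsilon/\sqrt q,\qquad x=\theta^\dagger-r_0.$$
To any $m$ we attach
$$e=m-\theta^\dagger,\qquad \widehat m=\alpha m+\varepsilon r_0,\qquad J=\mathcal G'(\widehat m),\qquad H=J^*J,$$
and the linearization error $\rho=\mathcal G(\theta^\dagger)-\mathcal G(\widehat m)-J(\theta^\dagger-\widehat m)$.

For $s\ge0$, let $\hat c(s)$ be the positive solution of $\hat c=\alpha^2\hat c/(1+s\hat c)+q$. Define
$$S(s)=1+s\hat c(s),\qquad R(s)=\frac{\varepsilon}{\varepsilon+s\hat c(s)},\qquad g(s)=\frac{\hat c(s)}{\varepsilon+s\hat c(s)},$$
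so that $R=1-sg$.

**Lemma 1.** *Let $\alpha\in[0,1)$ and $q>0$. Then*
$$R(s)^{-2}=S(s)\,(1+s/\ell^2),\qquad 1+qs\le S(s)\le 2+qs,\qquad 0\le s\hat c(\hat c-q)\le q, \tag{4}$$
$$\frac{\ell^2}{\ell^2+s}\le R\le1,\qquad \sqrt s\,R\le\ell,\qquad sR\le\frac{\varepsilon}{q},\qquad \sqrt s\,g\le\frac1{2\ell}. \tag{5}$$
*A point $m$ is a steady state if and only if*
$$J^*(\xi+\rho-Je)=\varepsilon\,\hat c(H)^{-1}(x+e), \tag{6}$$
*or equivalently*
$$e=-R(H)x+g(H)J^*(\xi+\rho). \tag{7}$$
*If the means in (3) converge to $m$, and $\mathcal G$ is $C^1$ near $\widehat m$, then $m$ is a steady state.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** Tikhonov regularization with parameter $\ell^2$ has residual function $(1+s/\ell^2)^{-1}$. For bounded $q$ and $s$, (4) says that $R$ is comparable to the square root of this function.

## 3. Theoretical Insights

### 3.1. Smooth Forward Maps: Saturation

**Assumption 1.** The space $X$ is infinite dimensional and $\mathcal G=A\circ\varphi$. The operator $A:X\to Y$ is compact and injective, with singular system $Av_k=\sigma_ku_k$. The map $\varphi$ takes values in $X$ and is $C^2$ near $\theta^\dagger$, with $\varphi'(\theta^\dagger)=I$. The prior mean is $r_0=\theta^\dagger-d\bar x$, where $\bar x$ is a fixed unit vector and $d>0$.

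Any invertible $\varphi'(\theta^\dagger)$ can be absorbed into $A$. The class thus contains linear problems under a smooth reparametrization, of the kind used to impose constraints in [1, §4.1].

We use two further conditions. Here $T^{-*}$ denotes $(T^*)^{-1}$.

* **(N) Nondegeneracy.** The vector $\mathcal G'(\theta^\dagger)^*\mathcal G''(\theta^\dagger)(\bar x,\bar x)$ is not a nonnegative multiple of $\bar x$.
* **(S) Source condition.** For small $a\ge0$, we have $\varphi'(\theta^\dagger-a\bar x)^{-*}\bar x=A^*Aw_a$ with $\|w_a\|$ bounded.

Let $\Delta(\alpha,q,\xi)$ be the distance from $\theta^\dagger$ to the set of steady states, taken to be $+\infty$ if there are none. For a set $\mathcal P$ of pairs $(\alpha,q)$, define
$$\mathcal E(\delta)=\inf_{\mathcal P}\ \sup_{\|\xi\|\le\delta}\Delta,\qquad \mathcal E_{\rm or}(\delta)=\sup_{\|\xi\|\le\delta}\ \inf_{\mathcal P}\Delta\ \le\ \mathcal E(\delta).$$
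In $\mathcal E$ the hyperparameters may depend on $\delta$, $\mathcal G$ and $\theta^\dagger$. In the oracle error $\mathcal E_{\rm or}$ they may also depend on the data. Both quantities credit the method with its best steady state.

**Theorem 1.** *Let Assumption 1 hold, and consider either of the following cases:*

*(a) $\mathcal P=[0,1)\times(0,Q]$ for a fixed $Q>0$, and $\kappa=1/2$;*

*(b) (N) holds, $\mathcal P=[0,1)\times(0,\infty)$, and $\kappa=4/7$.*

*Put $\delta_k=\sigma_k^{1/(1-\kappa)}$. For every sufficiently small $d>0$ there is $c>0$ such that*
$$\mathcal E(\delta_k)\ge c\,\delta_k^{\kappa}\qquad\text{for all large }k.$$
*If (S) also holds, the same lower bound holds for $\mathcal E_{\rm or}$, and $\mathcal E(\delta)=O(\delta^\kappa)$ as $\delta\to0$.*

*Proof.* See Appendix A.2. ∎

**Remark 2.** Both errors are monotone in $\delta$. The lower bounds therefore hold for all small $\delta$ when $\inf_k\sigma_{k+1}/\sigma_k>0$. Case (a) includes linear problems. It describes the experiments of [1], in which $\alpha$ is varied with the noise level while $q$ stays bounded. The oracle bounds cover every data-driven rule, including cross-validation.

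**Remark 3.** Take $\theta^\dagger=0$, $\bar x=v_1$ and $\varphi(\theta)=\theta+\langle\theta,v_1\rangle^2v_2$. Then (N) and (S) hold, and for small $d$ so do the hypotheses of [14]. A single quadratic term thus limits ExKI to $\delta^{4/7}$, while Tikhonov regularization keeps $\delta^{2/3}$.

Condition (S) involves a segment of linearization points. The usual source condition, which is (S) at $a=0$ only, does not suffice for the upper bound.

**Proposition 1.** *Let $X=Y$ have orthonormal basis $(v_k)_{k\ge1}$, and let $Av_k=2^{-k}v_k$. Take $\theta^\dagger=0$, $\bar x=v_1$ and*
$$\varphi(\theta)=\theta+\langle\theta,v_1\rangle\langle\theta,h\rangle v_1,\qquad h=\sum_{k\ge2}v_k/k.$$
*Let $\mathcal P=[0,1)\times(0,\infty)$. For every sufficiently small $d>0$ there is $c>0$ such that $\mathcal E(\delta)\ge c\,\delta^{1/2}/\log(1/\delta)$ for all small $\delta$.*

*Proof.* See Appendix A.3. ∎

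### 3.2. The Tangential Cone Condition: Inconsistency

The standard hypothesis for iterative regularization of nonlinear problems [18] is
$$\|\mathcal G(\theta')-\mathcal G(\theta)-\mathcal G'(\theta)(\theta'-\theta)\|\le\eta\,\|\mathcal G(\theta')-\mathcal G(\theta)\|. \tag{8}$$
Our example satisfies the stronger global condition
$$\|(\mathcal G'(\theta)-A)h\|\le\eta\|Ah\|\qquad\text{for all }\theta,h\in X. \tag{9}$$
Integrating (9) along segments gives (8) with constant $2\eta/(1-\eta)$. It also shows that $\mathcal G$ is injective when $A$ is.

**Theorem 2.** *There are a Hilbert space $X=Y$, a compact injective operator $A$ of norm $1/2$, and a multiple $r_0$ of a leading singular vector of $A$ with $\|r_0\|=100$, for which the following holds.*

*For every $\eta\in(0,1/100]$ there is a $C^1$ map $\mathcal G:X\to X$ satisfying (9), with $\mathcal G(0)=0$ and $\mathcal G'(0)=A$. For $\theta^\dagger=0$, exact data, and every $\alpha\in[0,1)$ and $q>0$, steady states exist and each of them satisfies*
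$$\|m-\theta^\dagger\|\ \ge\ \max\Big\{\frac{\eta}{400}-100(1-\alpha),\ \ 10^{-6}\eta^3\Big\}.$$

*Proof.* See Appendix A.4. ∎

By Lemma 1, for each $\alpha<1$ the iteration on this problem either fails to converge or converges to a point that is uniformly far from the unique solution.

**Remark 4.** Tikhonov regularization has no difficulty here. Since $\mathcal G$ is a Lipschitz function of $A\theta$, the functional $\|\mathcal G(\theta)-y\|^2+\delta\|\theta-r_0\|^2$ has a minimizer $\theta$. Comparison with $\theta^\dagger=0$ gives
$$\|\mathcal G(\theta)-y\|^2+\delta\|\theta\|^2\le\delta^2+400\,\delta\|A\theta\|.$$
Also $(1-\eta)\|A\theta\|\le\|\mathcal G(\theta)-y\|+\delta$. Hence $\|\theta-\theta^\dagger\|=O(\delta^{1/2})$.

## 4. A Variant: Early Stopping Without Mean Reversion

We now take
$$\alpha=1,\qquad 0<q\le1,\qquad m_0=r_0,\qquad C_0=qI. \tag{10}$$
This is the initialization used for $\alpha=1$ in [1, §5.1]. Fix $\tau\ge5$. For $\delta>0$, let $n_\delta$ be the first $n$ with $\|y-\mathcal G(m_n)\|\le\tau\delta$.

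**Theorem 3.** *Let $d=\|\theta^\dagger-r_0\|>0$, and let $\mathcal B$ be the closed ball of radius $2d$ about $\theta^\dagger$. Suppose that $\mathcal G$ is $C^1$ near $\mathcal B$, and that on $\mathcal B$ it satisfies $\|\mathcal G'\|\le1$ and (8) with $\eta\le1/20$. Run (3) with (10).*

*(i) For exact data, $m_n$ converges in norm to a solution $\theta^*$ of $\mathcal G(\theta)=\mathcal G(\theta^\dagger)$, and $\sum_n n\|y-\mathcal G(m_n)\|^2<\infty$.*

*(ii) For noisy data, $n_\delta\le d/(\sqrt q\,\delta)$. As $\delta\to0$, we have $m_{n_\delta}\to\theta^*$ and $\delta n_\delta\to0$.*

*Proof.* See Appendix A.5. ∎

Theorem 3 applies to the maps of Theorem 2, with $\theta^*=\theta^\dagger$. For these maps, with exact data and $q$, $m_0$, $C_0$ as in (10), ExKI therefore converges to the truth **if and only if $\alpha=1$**.

In the linear case, early stopping also removes saturation.

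**Proposition 2.** *Let $\mathcal G=A$ be linear with $\|A\|\le1$, and let $\theta^\dagger-r_0\in\operatorname{Range}\big((A^*A)^\mu\big)$ for some $\mu>0$. Under (10),*
$$\|m_{n_\delta}-\theta^\dagger\|=O\big(\delta^{2\mu/(2\mu+1)}\big),\qquad n_\delta=O\big(\delta^{-1/(2\mu+1)}\big).$$

*Proof.* See Appendix A.6. ∎

**Remark 5.** Another remedy is to linearize at $m_n$ in place of $\widehat m_{n+1}$. For $\alpha=0$ this gives the Gauss–Newton method for the Tikhonov functional, as in [20]. Our lower bounds concern (3) and do not apply to that algorithm.

## 5. Conclusion

Mean reversion gives exponential convergence for linear problems, but the limit of ExKI is a weaker regularizer than Tikhonov's. In the smooth setting of Theorem 1, the best exponent is $1/2$ for bounded $q$, and $4/7$ for free $q$ and a nondegenerate nonlinearity. Under the tangential cone condition alone, the limit can be inconsistent. In that setting the choice $\alpha=1$, stopped early, does regularize.

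These are results about infinite-dimensional problems. The upper bounds in Theorem 1 assert that accurate steady states exist, not that they attract the iteration. We make no claim about the unscented or ensemble variants for nonlinear maps. Extending the analysis to them, and finding nonlinear convergence rates for $\alpha=1$, remain open.

## Appendix A. Proof of Theorems

### A.1. Proof of Lemma 1

The equation for $\hat c$ gives $q\le\hat c\le q/(1-\alpha^2)\le\ell^{-2}$ and $(\hat c-q)(1+s\hat c)\le\hat c$. These imply the inequalities in (4).

In terms of $S$, the same equation reads $S^2+\alpha^2=S(1+\alpha^2+qs)$, that is,
$$(S-\alpha)^2=S(\varepsilon^2+qs).$$
Since $R=\varepsilon/(S-\alpha)$, this is the identity in (4). The bounds (5) follow from it, from $1\le S\le1+s/\ell^2$, and from $\hat c\ge q$.

The map $\Phi_H(P)=\alpha^2(P^{-1}+H)^{-1}+qI$ is operator monotone. If $qI\preceq P\preceq KI$, then $\Phi_H^k(P)$ lies between $\Phi_H^k(qI)$ and $\Phi_H^k(KI)$. These two operators are functions of $H$. They converge in norm to $\hat c(H)$, because the scalar map is an $\alpha^2$-contraction. So $\hat c(H)$ is the only fixed point of $\Phi_H$.

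A steady state is therefore characterized by
$$\hat c(H)^{-1}(m-\widehat m)=J^*\big(y-\mathcal G(\widehat m)-J(m-\widehat m)\big).$$
Since $m-\widehat m=\varepsilon(x+e)$, this is (6). Solving for $e$ gives (7).

Finally, suppose that $m_n\to m$. Then $J_n\to J$, and the operators $\widehat C_n$ are bounded because $\alpha<1$. Apply the same sandwich over the steps $n,\dots,n+k$. Letting $n\to\infty$ and then $k\to\infty$ gives $\widehat C_n\to\hat c(H)$, so we may pass to the limit in (3). ∎

### A.2. Proof of Theorem 1

We first compare the bias at different linearization points, by an interpolation argument.

**Lemma 2.** *Let $B:X\to Y$ be bounded, and let $\widetilde B=BT$ with $\|T\|,\|T^{-1}\|\le2$. Then for all $h\in X$, $\alpha\in[0,1)$ and $q>0$,*
$$\|R(\widetilde B^*\widetilde B)T^*h\|\le6\|R(B^*B)h\|.$$

*Proof.* Put $\pi(s)=1+s/\ell^2+qs^2/\ell^2$. Since $q\le\ell^{-2}$, (4) gives $R^{-2}\le4\pi$. With $f=\pi(B^*B)^{-1}h$, it follows that
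$$\|f\|^2+\ell^{-2}\|Bf\|^2+q\ell^{-2}\|B^*Bf\|^2=\langle h,f\rangle\le4\|R(B^*B)h\|^2.$$
Moreover,
$$T^*h=T^*f+\ell^{-2}\widetilde B^*Bf+q\ell^{-2}\widetilde B^*\widetilde B\,T^{-1}B^*Bf.$$
Apply $R(\widetilde B^*\widetilde B)$ and use (5), noting that $\varepsilon/q=\ell/\sqrt q$. The result has norm at most
$$2\|f\|+\ell^{-1}\|Bf\|+2\sqrt q\,\ell^{-1}\|B^*Bf\|.$$
The Cauchy–Schwarz inequality completes the proof. ∎

Below, $K$ and $O(\cdot)$ denote constants independent of $d,\alpha,q,\delta$. The symbol $o(1)$ refers to $d\to0$, uniformly in the other variables. Constants in $\lesssim$ may depend on $d$.

**Step 1: basic estimates.** Let $\|e\|\le d$. Put
$$a=\varepsilon d,\qquad \hat e=\widehat m-\theta^\dagger=\alpha e-a\bar x,\qquad T=\varphi'(\widehat m),\qquad H_0=A^*A.$$
Then $\|\hat e\|\le d$, $J=AT$ and $T=I+O(d)$. We take $d$ so small that $\|T\|,\|T^{-1}\|\le2$. We have $\rho=Jz$, where
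$$z=T^{-1}\big(\varphi(\theta^\dagger)-\varphi(\widehat m)+T\hat e\big),\qquad \|z\|\le K\|\hat e\|^2\le K(d\|e\|+\varepsilon^2). \tag{11}$$
Equation (7) becomes
$$e=-R(H)x+(I-R(H))z+g(H)J^*\xi. \tag{12}$$

Define $p_0=\varphi'(\theta^\dagger-a\bar x)^{-*}x$ and $\beta=\|R(H_0)p_0\|$. The number $\beta$ depends on $(\alpha,q)$, but not on $m$ or $\xi$. We have $\|T^{-*}x-p_0\|\le Kd\|e\|$. Lemma 2, applied to the pairs $(A,T)$ and $(J,T^{-1})$, therefore gives
$$\|R(H)x\|\le K(\beta+d\|e\|),\qquad \beta\le K(\|R(H)x\|+d\|e\|). \tag{13}$$
Under (S), the bounds (5) give
$$\beta\lesssim\min\{\ell,\varepsilon/q\}. \tag{14}$$

Next let $\xi=\delta u_k$, so that $g(H)J^*\xi=(\delta/\sigma_k)(I-R(H))T^{-1}v_k$. Since $T^*v_k=J^*u_k/\sigma_k$, we obtain from (5)
$$\langle T^*v_k,(I-R(H))T^{-1}v_k\rangle\ge1-2\ell/\sigma_k.$$
Hence
$$\ell\le\sigma_k/4\quad\Longrightarrow\quad\|g(H)J^*\xi\|\ge\delta/(4\sigma_k). \tag{15}$$

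**Step 2: accuracy constrains the hyperparameters.** Let $m$ be a steady state with $\|e\|\le d^2$ and $F:=\|e\|+\delta\le1$. We claim that, for small $d$,
$$\varepsilon^2\lesssim F,\qquad \min\{\ell,\varepsilon/q\}\lesssim F,\qquad \ell\lesssim F^{(1-\kappa)/\kappa}. \tag{16}$$

Put $b=\frac12\varphi''(\theta^\dagger)(\bar x,\bar x)$. Taylor's theorem gives $z=a^2(b+o(1))+O(\|e\|)$. Thus (6) yields
$$\varepsilon\,\hat c(H)^{-1}(x+e)=a^2(H_0b+o(1))+O(F),\qquad x+e=d(\bar x+o(1)). \tag{17}$$

Suppose first that $q\le Q$. By (4), $\hat c(s)\le q+\sqrt{q/s}$. So $1/\hat c(s)\ge c_Q\sqrt{s/q}$ on the spectrum of $H$, for some $c_Q>0$. The left side of (17) then has norm at least
$$c_Q\ell\|J(x+e)\|\ge\tfrac12c_Q\ell d\|A\bar x\|.$$
On the right side, $a^2\le\sqrt Q\,\ell d^2$, and this term is absorbed for small $d$. Hence $\ell\lesssim F$ and $\varepsilon\le\sqrt Q\,\ell\lesssim F$. This proves (16) in case (a), and for $q\le Q$ in case (b).

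In case (b) we are free to choose $Q$. By (N), the injectivity of $H_0$ and compactness of a segment, there is $c_0>0$ with
$$\|t_1H_0\bar x-t_2H_0^2b\|\ge c_0(t_1+t_2)\qquad\text{for all }t_1,t_2\ge0.$$
By (4), $0\le s-qs/\hat c(s)\le1/q$. For $q\ge Q$, applying $H$ to (17) therefore gives
$$\frac aq\big(H_0\bar x+o(1)+O(1/Q)\big)-a^2\big(H_0^2b+o(1)\big)=O(F),$$
with constants independent of $Q$. Choose $Q$ large, and then $d$ small. We obtain $a/q+a^2\le KF$. Thus $\varepsilon^2+\varepsilon/q\lesssim F$ and $\ell^2=\varepsilon\cdot\varepsilon/q\lesssim F^{3/2}$. This proves (16).

**Step 3: lower bounds.** Let $\delta=\delta_k$ and $E=\delta_k^\kappa=\delta_k/\sigma_k$. Fix a small $c\in(0,1/2)$. Suppose that some $(\alpha,q)\in\mathcal P$ has a steady state for $\xi=\delta u_k$ with $\|e\|\le cE$.

For large $k$, Step 2 applies with $F\le2cE$. By (11) and (16),
$$\|z\|\lesssim cE,\qquad \ell\lesssim c^{3/4}\sigma_k,$$
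with constants independent of $c$ and $k$. We also have $\beta\lesssim cE$ in each of two situations:

* Condition (S) holds. Then use (14) and (16).
* The same $(\alpha,q)$ has a steady state for $\xi=0$ with error at most $cE$. Then apply (11), (12) and (13) to that steady state.

In either situation, (12) and (13) give $\|g(H)J^*\xi\|\lesssim cE$ for the noisy steady state. For small $c$ this contradicts (15). The first situation proves the bound for $\mathcal E_{\rm or}$, and the second proves the bound for $\mathcal E$.

**Step 4: upper bounds.** Assume (S), and let $\|\xi\|\le\delta$. Take $0<\varrho\le d/4$ and $\|p-p_0\|\le\varrho$.

On the ball $\|m-\theta^\dagger\|\le d$, the map $m\mapsto r_0+\varphi'(\alpha m+\varepsilon r_0)^*p$ has Lipschitz constant $O(d)\le1/2$. It moves $\theta^\dagger$ by at most $2\varrho$. It therefore has a fixed point $m(p)$, continuous in $p$, with $\|m(p)-\theta^\dagger\|\le4\varrho$.

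With $J$, $T$ and $\rho$ evaluated at $m(p)$, set
$$\Psi(p)=A^*g(JJ^*)(Jx+\xi+\rho).$$
Then $T^*\Psi(p)=x+e'$, where $e'$ is the right side of (12). By (5), (11) and (13),
$$\|\Psi(p)-p_0\|\le\|T^{-*}x-p_0\|+2\|e'\|\le K\big(d\varrho+\beta+\varepsilon^2+\delta/\ell\big).$$

Take $Kd\le1/2$ and $\varrho=2K(\beta+\varepsilon^2+\delta/\ell)$. Provided $\varrho\le d/4$, the map $\Psi$ sends the ball $\|p-p_0\|\le\varrho$ into itself. It is continuous, and it is compact because $A^*$ is. Schauder's theorem gives a fixed point $p$. The corresponding $m(p)$ satisfies $e=e'$, so it is a steady state with error at most $4\varrho$.

In case (a), choose $q=Q$ and $\varepsilon=\delta^{1/2}$. In case (b), choose $q=\delta^{-2/7}$ and $\varepsilon=\delta^{2/7}$, so that $\ell=\delta^{3/7}$. In both cases (14) gives $\varrho\lesssim\delta^\kappa$. In particular $\varrho\le d/4$ for small $\delta$. ∎

### A.3. Proof of Proposition 1

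We use Step 1 of Appendix A.2. Here
$$Tz=\langle\widehat m,v_1\rangle\,\alpha\langle e,h\rangle\,v_1,\qquad p_0=d(v_1+\varepsilon d\,h).$$
In particular $\|z\|\lesssim\|e\|$.

Let $\delta=\sigma_k^2=4^{-k}$. Suppose that some $(\alpha,q)$ has steady states with error at most $E\le d$ for both $\xi=0$ and $\xi=\delta v_k$. By (12) and (13), the first steady state gives $\beta\lesssim E$. The second then gives $\|g(H)J^*\xi\|\lesssim E$. There are three cases.

* If $\ell\le\sigma_k/4$, then (15) gives $E\gtrsim\sigma_k$.
* If $\ell>\sigma_k/4$ and $q\le1$, then (4) gives $\beta\ge dR(1/4)\gtrsim\sigma_k$.
* If $\ell>\sigma_k/4$ and $q>1$, then $\varepsilon>\sigma_k/4$, and $R(\sigma_k^2)\ge1/17$ by (5). So $\beta\ge\varepsilon d^2R(\sigma_k^2)/k\gtrsim\sigma_k/k$.

Hence $\mathcal E(4^{-k})\gtrsim2^{-k}/k$. Monotonicity in $\delta$ finishes the proof. ∎

### A.4. Proof of Theorem 2

**Step 1: construction.** Let $X$ be the space of complex square-summable sequences indexed by $k\ge0$, viewed as a real Hilbert space. Denote the coordinate vectors by $v_k$. Let $A$ be the complex-linear operator with $Av_0=v_0/2$ and $Av_k=2^{-k}v_k$ for $k\ge1$. Put $r_0=100v_0$.

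Choose a smooth curve $w:\mathbb R\to X$ of unit vectors with real coordinates, as follows. For $\lambda\le1$, $w(\lambda)=v_1$. On each interval $[k,k+1]$ with $k\ge1$, it turns from $v_k$ to $v_{k+1}$ within their span, using one fixed profile that is constant near the endpoints. Set
$$\omega=\max\{\sup\|w'\|,\,400/\eta\},\qquad \nu=\eta/400,\qquad \psi(N)=\frac{100\,\nu N}{N+\nu}.$$
Then $\psi'\le100$ and $N\psi'(N)\le\psi(N)\le\eta/4$.

For $\theta\ne0$, define
$$t=\|A\theta\|,\qquad \lambda=-\log_2t,\qquad B_t=A(A+t)^{-1},\qquad N=\|B_t\theta\|,$$
$$\Gamma(\theta)=\frac t\omega\,\psi(N)\exp(i\omega\lambda)\,w(\lambda).$$
Let $\Gamma(0)=0$ and $\mathcal G=A+\Gamma$. When the misfit $t$ is small, the perturbation acts on the modes whose singular values are comparable to $t$.

**Step 2: properties of $\Gamma$.** The map $\Gamma$ is smooth away from $0$. The derivatives of $t$ and $N$ in a direction $h$ are bounded by $\|Ah\|$ and $\|B_th\|+N\|Ah\|/t$, respectively. Hence
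$$\|\Gamma'(\theta)h\|\le\frac{100}{\omega}\,t\|B_th\|+\Big(\frac2\omega+\frac2{\ln2}\Big)\psi(N)\|Ah\|\le\frac\eta4\,t\|B_th\|+3\psi(N)\|Ah\|.$$
Since $t\|B_th\|\le\|Ah\|$, this proves (9) for $\theta\neq0$. Since $\|B_t\|\le1$ and $N\le\|\theta\|$, it also shows that $\|\Gamma'(\theta)\|=O(\|\theta\|)$. Together with $\|\Gamma(\theta)\|=O(\|\theta\|^2)$, this shows that $\Gamma$ is $C^1$ with $\Gamma'(0)=0$.

The linearization error at $\theta\ne0$ is $\rho=\Gamma'(\theta)\theta-\Gamma(\theta)$. This is the derivative of $\Gamma(u\theta)/u$ at $u=1$, so
$$\rho=\frac t\omega\exp(i\omega\lambda)\Big[\psi'(N)\,(N'(\theta)\theta)\,w-\frac{\psi(N)}{\ln2}\,w'-i\,\frac{\omega\psi(N)}{\ln2}\,w\Big].$$
The first two terms in the bracket are real and the third is imaginary. Combining this with (9), we get
$$t\psi(N)\le\|\rho\|\le2\eta t,\qquad \|\Gamma(\theta)\|\le\|\rho\|/2,\qquad \rho\perp v_0. \tag{18}$$
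If $t\le1/2$, then $\rho$ is supported on indices $k\ge1$ with $t/2\le2^{-k}\le2t$.

By (9), $J=(I+U)A$ for an operator $U$ with $\|U\|\le\eta$. Since $\Gamma$ takes values orthogonal to $v_0$, we also have $r_0=J^*(200v_0)$ and $\|Jr_0\|\ge50$.

**Step 3: existence.** By (7), the steady states are the fixed points of
$$m\mapsto m'=R(H)r_0+g(H)J^*\rho=r_0+J^*g(JJ^*)(\rho-Jr_0).$$
On the closed convex set $\{\|Am\|\le100\}$ we have $\|\rho\|\le2$. Hence $\|Jm'\|\le\|Jr_0\|+\|\rho\|\le53$, and the set is invariant. The map is continuous. Its image is relatively compact because $J^*=A(I+U^*)$. Schauder's theorem applies.

**Step 4: the misfit is large.** Let $m$ be any steady state, and evaluate $t$, $N$ and $\rho$ at $\widehat m$. From (7),
$$Jm-\rho=R(JJ^*)(Jr_0-\rho). \tag{19}$$
Since $\mathcal G(\widehat m)=J\widehat m-\rho$, it follows that
$$\mathcal G(\widehat m)=\widehat R(JJ^*)(Jr_0-\rho),\qquad \widehat R=\varepsilon+\alpha R=SR.$$
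By (4), we have $\max\{\varepsilon,\ell/\sqrt{1+\ell^2}\}\le\widehat R\le1$ on $[0,1]$. Also $\|\mathcal G(\widehat m)\|\le(1+\eta)t$. Therefore
$$50\max\{\varepsilon,\ell/\sqrt{1+\ell^2}\}\le(1+3\eta)t.$$
In particular $t>0$, and
$$100\varepsilon\le3t,\qquad\text{and}\qquad 100\ell\le3t\ \text{ if }t\le1/2. \tag{20}$$
The second bound is where the square root in (4) enters.

**Step 5: the predicted mean is far from the truth.** We claim that $N\ge\nu$. We always have $N\ge t/(\frac12+t)$. We may therefore assume $t\le1/2$, in which case $N\ge t$.

Write $\rho=JA^{-1}\rho-U\rho$. The support of $\rho$ gives $\|A^{-1}\rho\|\le2\|\rho\|/t$. By (5) and (20),
$$\|R(JJ^*)\rho\|\le(2\ell/t+\eta)\|\rho\|\le0.07\|\rho\|.$$

Put $p=R(H)r_0$, so that $\|p\|\le200\ell\le6t$. By (19), $J(m-p)=\rho-R(JJ^*)\rho$. Hence
$$A(m-p)=\rho+\zeta,\qquad\|\zeta\|\le\frac{0.07+\eta}{1-\eta}\|\rho\|\le\frac{\|\rho\|}{12}.$$
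Apply $(A+t)^{-1}$, and use the support of $\rho$ and (18). This gives
$$\|B_tm\|+6t\ \ge\ \frac{\|\rho\|}{3t}-\frac{\|\rho\|}{12t}\ \ge\ \frac{\psi(N)}4.$$

On the other hand, (20) gives $\alpha\ge0.98$ and $\alpha\|B_tm\|\le N+100\varepsilon\le4N$. Thus $\psi(N)\le44N$. By the definition of $\psi$, this forces $N\ge\nu$, as claimed. Since $\|\widehat m\|\ge N$, we conclude that
$$\|m\|\ge\nu-100\varepsilon\ge\nu-3t. \tag{21}$$

**Step 6: a bound for all $\alpha$.** Put $f=\rho-Jm$. Equation (6) reads $J^*f=\hat c(H)^{-1}(m-\widehat m)$, so $\langle f,J(m-\widehat m)\rangle\ge0$. Since $J(m-\widehat m)=-f-\mathcal G(\widehat m)$, we obtain
$$\|\rho\|^2-2\|\rho\|\|m\|\le\|f\|^2\le|\langle\rho,\mathcal G(\widehat m)\rangle|+\|Jm\|\,\|\mathcal G(\widehat m)\|.$$

Now $\mathcal G(\widehat m)=\varepsilon Ar_0+\alpha Am+\Gamma(\widehat m)$. By (18), the right side is at most
$$\tfrac12\|\rho\|\|m\|+\tfrac12\|\rho\|^2+0.52\,t\|m\|.$$
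As $\|\rho\|\le0.02t$, it follows that $\|\rho\|^2\le2t\|m\|$.

Step 5 gives $\psi(N)\ge\eta/8$, so $\|m\|\ge\eta^2t/128$. If $t\ge\nu/6$, this is at least $10^{-6}\eta^3$. If $t<\nu/6$, then (21) gives $\|m\|\ge\nu/2\ge10^{-6}\eta^3$. Together with (21), this proves the theorem. ∎

### A.5. Proof of Theorem 3

Write
$$P_n=C_n+qI,\qquad A_n=\mathcal G'(m_n),\qquad f_n=y-\mathcal G(m_n),\qquad S_n=I+A_nP_nA_n^*.$$
Let $e_n=m_n-\theta^\dagger$ and $\|h\|_M^2=\langle h,Mh\rangle$.

**Step 1: an energy identity.** Put $b_n=(n+2)q$. By induction, $C_{n+1}\preceq P_n\preceq b_nI$. So $W_n=b_nP_n^{-1}$ satisfies $W_n\succeq I$ and $W_0=I$. Since $(b+q)/(c+q)\le b/c$ for $0<c\le b$, we have
$$D_n:=b_nC_{n+1}^{-1}-W_{n+1}=W_n+b_nA_n^*A_n-W_{n+1}\succeq0. \tag{22}$$

Completing the square gives, for all $\theta$,
$$\|\theta-m_n\|^2_{P_n^{-1}}+\|f_n-A_n(\theta-m_n)\|^2=\|\theta-m_{n+1}\|^2_{C_{n+1}^{-1}}+\|f_n\|^2_{S_n^{-1}}.$$
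Hence $V_n(\theta)=\|\theta-m_n\|_{W_n}^2$ satisfies
$$V_n(\theta)-V_{n+1}(\theta)=b_n\|f_n\|^2_{S_n^{-1}}-b_n\|f_n-A_n(\theta-m_n)\|^2+\|\theta-m_{n+1}\|_{D_n}^2. \tag{23}$$

**Step 2: comparing derivatives.** For $\theta$ and $\theta'$ within distance $d$ of $\theta^\dagger$, and all $h$, we claim that
$$\|\mathcal G'(\theta)h\|\le\frac{1+\eta}{1-\eta}\Big(\|\mathcal G'(\theta')h\|+\frac{2\eta}d\|\mathcal G(\theta)-\mathcal G(\theta')\|\,\|h\|\Big). \tag{24}$$
By homogeneity we may take $\|h\|=d$. Put $f=\mathcal G(\theta+h)-\mathcal G(\theta)$. Then (8) gives $\|\mathcal G'(\theta)h\|\le(1+\eta)\|f\|$. Using (8) twice with base point $\theta'$ gives
$$\|f-\mathcal G'(\theta')h\|\le\eta\|f\|+2\eta\|\mathcal G(\theta)-\mathcal G(\theta')\|.$$
These two bounds imply (24).

**Step 3: monotonicity.** Set $n_\delta=\infty$ for exact data. We show by induction that $V_n(\theta^\dagger)\le d^2$ and $\|S_n\|\le4$ for all $n\le n_\delta$. Both hold for $n=0$.

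Suppose that they hold for some $n<n_\delta$. For any $\theta\in\mathcal B$ with $\mathcal G(\theta)=\mathcal G(\theta^\dagger)$, condition (8) gives
$$\|f_n-A_n(\theta-m_n)\|\le\delta+\eta(\|f_n\|+\delta)\le0.26\|f_n\|.$$
Since $\frac14-0.26^2>\frac16$, (23) yields
$$V_n(\theta)-V_{n+1}(\theta)\ge\tfrac16b_n\|f_n\|^2+\|\theta-m_{n+1}\|^2_{D_n}. \tag{25}$$
In particular $\|e_{n+1}\|^2\le V_{n+1}(\theta^\dagger)\le d^2$ and $b_n\|f_n\|^2\le6d^2$.

Next, $A_n(m_{n+1}-m_n)=(I-S_n^{-1})f_n$. So (8) gives $\|\mathcal G(m_{n+1})-\mathcal G(m_n)\|\le\|f_n\|/(1-\eta)$. Also $\|A_nC_{n+1}^{1/2}\|\le1$ and $\|C_{n+1}\|\le b_n$. By (24),
$$\|A_{n+1}C_{n+1}^{1/2}\|\le\frac{21}{19}\Big(1+\frac{2\sqrt6}{19}\Big)<\sqrt2.$$
Therefore $\|S_{n+1}\|\le3+q\le4$, which closes the induction.

For $\delta>0$, summing (25) gives $\frac12qn_\delta^2\tau^2\delta^2\le6d^2$. This implies the stated bound on $n_\delta$.

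**Step 4: convergence for exact data.** By (25), the tails
$$\Theta_i=\sum_{n\ge i}\big(b_n\|f_n\|^2+\|e_{n+1}\|_{D_n}^2\big)$$
are finite and tend to zero. So there is an infinite set $L$ of indices $l$ along which $l\|f_l\|\to0$. By (8), $\|A_ne_l\|\le(1+\eta)(2\|f_n\|+\|f_l\|)$. Hence
$$\limsup_{l\in L}\ \sum_{n=i}^{l-1}b_n\|A_ne_l\|^2\le9\Theta_i. \tag{26}$$

We next show that $W_j$ forgets the early derivatives. Restart the covariance recursion at time $i$ from $\widetilde P_i=qI\preceq P_i$, with the same operators $A_n$. By monotonicity, $\widetilde P_j\preceq P_j$ for $j\ge i$. The argument for (22) applies to the restarted recursion with the weights $(n-i+1)q\le b_n$. It gives
$$W_j\preceq\gamma\Big(I+\sum_{n=i}^{j-1}b_nA_n^*A_n\Big),\qquad\gamma=\frac{j+2}{j-i+1}.$$
Summing (22) and using $W_l\succeq I$, we obtain for $l>j$
$$\sum_{n=j}^{l-1}D_n\preceq(\gamma-1)I+\gamma\sum_{n=i}^{l-1}b_nA_n^*A_n. \tag{27}$$

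Now sum (23) over $j\le n<l$ with $\theta=m_l$. Since $V_l(m_l)=0$,
$$V_j(m_l)\le2\Theta_j+2\sum_{n=j}^{l-1}\|e_l\|_{D_n}^2.$$
Take $i=\lfloor\sqrt j\rfloor$, so that $\gamma\to1$ as $j\to\infty$. By (26) and (27),
$$\limsup_{l\in L}V_j(m_l)\le2\Theta_j+2(\gamma-1)d^2+18\gamma\Theta_i=:\Omega_j\to0.$$
Since $W_j\succeq I$, this gives $\|m_j-m_{j'}\|\le\sqrt{\Omega_j}+\sqrt{\Omega_{j'}}$. So $m_j$ converges to some $\theta^*\in\mathcal B$, which is a solution because $f_j\to0$. Moreover $V_j(\theta^*)\le\Omega_j$.

**Step 5: noisy data.** Mark the noisy quantities with a superscript $\delta$. For fixed $j$, the pair $(m_j,P_j)$ depends continuously on the data. Any sequence $\delta\to0$ has a subsequence along which $n_\delta$ is either constant or tends to infinity.

If $n_\delta=n$ is constant, then $m_n^\delta\to m_n$ and $f_n=0$. The exact means are then constant from step $n$ on, so $m_n=\theta^*$.

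If $n_\delta\to\infty$, fix $j$ and sum (25) with $\theta=\theta^*$:
$$\|m^\delta_{n_\delta}-\theta^*\|^2+\frac{\tau^2\delta^2}6\sum_{n=j}^{n_\delta-1}b_n\le V_j^\delta(\theta^*)\longrightarrow V_j(\theta^*)\le\Omega_j.$$
Letting $j\to\infty$ shows that $m^\delta_{n_\delta}\to\theta^*$ and $\delta n_\delta\to0$. ∎

### A.6. Proof of Proposition 2

Here $P_n=p_n(A^*A)$, where $p_0=2q$ and $p_{n+1}=p_n/(1+sp_n)+q$. Put
$$U_n(s)=\prod_{k<n}(1+sp_k),\qquad R_n=1/U_n,\qquad g_n=(1-R_n)/s.$$
Then
$$e_n=-R_n(A^*A)x+g_n(A^*A)A^*\xi,\qquad y-Am_n=R_n(AA^*)(Ax+\xi).$$

The recursion for $p_n$ gives $U_{n+2}=(2+qs)U_{n+1}-U_n$, with $U_0=1$ and $U_1=1+2qs$. This is the Chebyshev recurrence at the point $1+qs/2$. Comparing initial values, we find for $s\le1$
$$U_n\ge\cosh\big(n\operatorname{arccosh}(1+qs/2)\big)\ge\cosh(n\sqrt{qs}/2).$$
Hence $s^{\mu+1/2}R_n(s)=O(n^{-2\mu-1})$, uniformly in $s\le1$. It follows that $\|y-Am_n\|\le\delta+O(n^{-2\mu-1})$, which bounds $n_\delta$ as stated.

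Next, $1-R_n\le\min\{1,s\sum_{k<n}p_k\}\le\min\{1,2qn^2s\}$. So the noise term in $e_{n_\delta}$ is at most $\sqrt{2q}\,n_\delta\delta$, which has the claimed order.

Finally, write $x=(A^*A)^\mu w$. The stopping rule gives $\|AR_{n_\delta}(A^*A)x\|\le(\tau+1)\delta$. Hölder's inequality for the spectral measure of $A^*A$ then yields
$$\|R_{n_\delta}(A^*A)x\|\le\|w\|^{1/(2\mu+1)}\big((\tau+1)\delta\big)^{2\mu/(2\mu+1)}.\qquad∎$$
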